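\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb C}\newcommand{\BR}{\mathbb R}\newcommand{\BQ}{\mathbb Q}
\newcommand{\BF}{\mathbb F}\newcommand{\BK}{\mathbb K}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\la}{\lambda}\newcommand{\de}{\delta}
\newcommand{\wtil}{\widetilde}\newcommand{\what}{\widehat}
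\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}\DeclareMathOperator{\codim}{codim}

\begin{document}

\title[Positive real odd functions from few spectra]{Determining positive real odd rational matrix functions by few spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar positive real odd function is determined, up to a positive factor, by two spectra: its poles and its zeros. For $m\times m$ matrix functions the usual polarization argument requires a number of spectra that is quadratic in $m$. We prove that $O(m\log m)$ suitably chosen lossless terminations suffice. Their natural frequencies, counted with multiplicity, determine every $m\times m$ positive real odd rational function, and one choice of terminations serves for all McMillan degrees and all pole multiplicities. Fewer than $2m$ terminations never suffice. Within the class of ladder functions, $8m+9$ generic terminations are enough.
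\end{abstract}

\maketitle

\section{Introduction}

Foster's reactance theorem \cite{F24} says two things about the poles and zeros of a lossless one-port. They interlace, and they determine the impedance up to a positive factor. The second statement is the lumped counterpart of Borg's theorem \cite{B46} that two spectra determine a Sturm--Liouville potential.

Lossless $m$-ports are described by the class $\PRO_m$ of real rational $m\times m$ matrix functions $F$ that satisfy
\begin{equation}\label{PRO}
F(z)+F(z)^*\geq 0\ \text{ for }\operatorname{Re}z>0,\qquad F(-\overline z)^*=-F(z).
\end{equation}
This class is closed under sums and inverses. Ter Horst and Naud\'e \cite{tHN20} computed minimal realizations of the inverse and used them to carry part of the interlacing statement over to $\PRO_m$. The present paper is about the uniqueness statement. It fails as it stands for $m>1$, because $F$, $F^T$ and $E^TFE$, with $E$ real and invertible, all have the same poles and zeros. The question is how many spectra have to be added.

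A {\em termination} of {\em width} $w$ is a pair $(E,T)$ with $E\in\BR^{m\times w}$ and $T\in\PRO_w$. It represents a lossless load attached to the ports through ideal transformers. The {\em spectrum} of $F$ under $(E,T)$ is the list of zeros of
\[
E^TF(z)E+T(z),
\]
with multiplicities; these are the natural frequencies of the loaded network. If the determinant of this function vanishes identically, we declare the spectrum to be $\BC$. A family of terminations {\em determines} a class of functions if any two members of the class that have the same spectrum under each termination are equal. Write $\kappa(m)$ for the least size of a family that determines $\PRO_m$.

The corresponding question has mostly been studied for matrix Sturm--Liouville operators. Shen \cite{S01} showed that five spectra determine a $2\times2$ potential, and Chang and Shieh \cite{CS11} showed that $m^2+1$ spectra determine an $m\times m$ potential. Such counts come from reading off the Weyl function entry by entry. Linear counts appear when a single vector is to be found for each eigenvalue. Chabanov \cite{C04} recovers norming vectors from $m+1$ spectra for particular boundary conditions, and for a rank one residue the problem is one of phase retrieval, cf.\ \cite{CEHV15}. See also \cite{MS21} for the recovery of a symmetric matrix from nested spectra and additional signs. In $\PRO_m$, however, a residue may have any rank up to $m$, and terminations of width one are then needed in quadratic number (Example \ref{E:width}). We know of no earlier subquadratic bound for the whole class.

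Our main result, Theorem \ref{T:main} together with Proposition \ref{P:lower}, is that
\begin{equation}\label{bounds}
2m\leq\kappa(m)\leq c\,m\log m,\qquad m\geq2,
\end{equation}
with $c$ an absolute constant. The terminations have McMillan degree at most $2m$ and depend on $m$ only. Their element values are taken algebraically independent. The constant $c$ produced by the proof is large, and we do not know whether the logarithm is needed. For ladder functions, which are built by alternating addition and inversion, we remove the logarithm and obtain the bound $8m+9$ (Theorem \ref{T:ladder}). All of these results concern uniqueness from exact spectra; we do not address stability.

A rational function has no high frequency eigenvalues to which an asymptotic analysis could be applied. A direct count of dimensions is of no use either, since the terminations have a fixed number of parameters while the degree of $F$ is unbounded. Instead, we differentiate a hypothetical pair $F\neq G$ with the same spectra with respect to the element values of the terminations. The idea of excluding rational curves by differentiating along a very general family is due to Clemens \cite{C86}, see also Voisin \cite{V96}. Here we allow the derivations to have polynomial coefficients, and we run a descent on the degree of these polynomials. After the preparations in Sections \ref{S:prelim} and \ref{S:linalg}, this shows in Section \ref{S:rank} that $O(m)$ spectra force $\rank(F-G)<m/4$. Differences of smaller rank are treated by compression in Section \ref{S:main}, which is the only source of the logarithm. Ladders and lower bounds are the subject of the final section.

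\section{Preliminaries about inverses and derivations}\label{S:prelim}

In this section we collect the facts about realizations that we need and introduce the derivations. All constants implied by the symbol $O$ are absolute.

By \cite[Theorem 3.1]{tHN20}, the functions in $\PRO_m$ are those of the form
\begin{equation}\label{real}
F(z)=zM+D+B^T(zI_n-A)^{-1}B,
\end{equation}
with real matrices such that $M\geq0$, $A$ and $D$ are skew-symmetric, and $(A,B)$ is controllable. The multiplicity of a finite pole is its multiplicity as an eigenvalue of $A$, and that of $\infty$ is $\rank M$. Zeros of $F$ are poles of $F^{-1}$. Suppose $M>0$, and set
\begin{equation}\label{inv}
\what A=\begin{bmatrix}A&BM^{-1/2}\\-M^{-1/2}B^T&-M^{-1/2}DM^{-1/2}\end{bmatrix},\qquad
\what B=\begin{bmatrix}0\\M^{-1/2}\end{bmatrix}.
\end{equation}
Then $(\what A,\what B)$ is controllable, and a Schur complement gives
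\begin{equation}\label{det}
F(z)^{-1}=\what B^T(zI-\what A)^{-1}\what B,\qquad
\det F(z)=\det M\,\frac{\det(zI-\what A)}{\det(zI-A)},
\end{equation}
cf.\ \cite[Theorem 5.6]{tHN20}. Let the columns of $U_\la$ be an orthonormal basis of the eigenspace of $\what A$ at $\la\in i\BR$. Then
\begin{equation}\label{residues}
F(z)^{-1}=\sum_\la\frac{\rho_\la}{z-\la},\qquad \rho_\la=\Psi_\la\Psi_\la^*\geq0,\qquad \Psi_\la=\what B^TU_\la .
\end{equation}
By controllability, $\Psi_\la$ has full column rank. Thus $\rank\rho_\la$ is the multiplicity of the zero $\la$.

We call the functions
\begin{equation}\label{generic}
T_j(z)=zC_j+S_j,\qquad C_j>0,\quad S_j^T=-S_j,\qquad j=1,\ldots,k,
\end{equation}
in $\PRO_m$ {\em generic} if the $km^2$ free entries of the real matrices $C_j$ and $S_j$ are algebraically independent over $\BQ$. Almost every choice is generic. For each free entry $\theta$, the partial derivative $\partial/\partial\theta$ on the field generated by these entries extends to a derivation $\partial_\theta$ of $\BC$, because the characteristic is zero \cite[Section VIII.5]{L02}. Fix such extensions, and extend them to $\BK:=\BC(z)$ by $\partial_\theta z=0$. Given polynomials $p_\theta$ and a point $\la\in\BC$, put
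\begin{equation}\label{delta}
\de=\sum_\theta p_\theta(z)\,\partial_\theta,\qquad \de^\la=\sum_\theta p_\theta(\la)\,\partial_\theta .
\end{equation}
These are derivations of $\BK$ and of $\BC$, respectively, and they act on matrices entrywise. For a matrix polynomial $Y$ we have
\begin{equation}\label{chain}
\de^\la(Y(\la))=(\de Y)(\la)+Y'(\la)\,\de^\la(\la).
\end{equation}
Note that $\de f$ is not $\BC$-linear in $f$, but it is $\BC$-linear in the polynomials $p_\theta$. To {\em impose $t$ conditions} on a complex vector space means to pass to a subspace of codimension at most $t$.

\section{Two lemmas from linear algebra}\label{S:linalg}

A matrix of rank $r$ is annihilated by a derivation once $O(mr)$ conditions have been imposed. The first lemma describes a situation in which $O(m)$ conditions per matrix are enough, whatever the rank. It is this lemma that allows zeros of arbitrary multiplicity. Annihilators are taken with respect to the bilinear form $\tr(XB)$.

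\begin{lemma}\label{L:local}
Let $\rho\neq\wtil\rho$ be positive semidefinite $m\times m$ matrices, and put $L(X)=\rho X\rho-\wtil\rho X\wtil\rho$. Let $\cK\subset\BC^{m\times m}$ be a subspace of codimension at most $2m$ which is closed under adjoints and satisfies
\begin{equation}\label{isotropic}
\tr(YL(X))=0,\qquad X,Y\in\cK .
\end{equation}
Write $\cB$ for the annihilator of $\cK$, and set $\cA=\cB\cap\ran L$. Let $\cA'\subset\cA$ have codimension $t$, and let $B_1,\ldots,B_t\in\cA$. Finally, let $\Delta$ be a vector space of derivations of $\BC$, each of which maps $\cA'$ into $\cB$.

Then, after at most $52mt$ conditions have been imposed on $\Delta$, all remaining derivations annihilate $B_1,\ldots,B_t$. Moreover, $\rho-\wtil\rho\in\ran L$.
\end{lemma}

\begin{proof}[\bf Proof]
Diagonalizing both matrices by a congruence, we find linearly independent vectors $e_1,\ldots,e_d$ and real numbers $\beta_a$ with
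\[
\rho=\sum_{a=1}^d(\tfrac12+\beta_a)e_ae_a^*,\qquad \wtil\rho=\sum_{a=1}^d(\tfrac12-\beta_a)e_ae_a^*.
\]
Then $L(X)=\sum_{a,b}(\beta_a+\beta_b)(e_a^*Xe_b)\,e_ae_b^*$. Hence $\ran L=\cR_+\oplus\cR_-$, where $\cR_\pm$ is spanned by the matrices $e_ae_b^*$ with $\pm(\beta_a+\beta_b)>0$. In particular, $\rho-\wtil\rho=\sum 2\beta_ae_ae_a^*$ lies in $\ran L$.

We first show that $\cA$ projects onto $\cR_+$ along $\cR_-$. If not, some nonzero functional on $\ran L$ vanishes on $\cA+\cR_-$. Since $\cB\cap\ran L=\cA$, it extends to a functional that vanishes on $\cB$, and so it is given by a matrix $X\in\cK$. We have $e_a^*Xe_b=0$ whenever $\beta_a+\beta_b<0$, while $e_a^*Xe_b\neq0$ for some pair with $\beta_a+\beta_b>0$. Therefore
\[
\tr(X^*L(X))=\sum_{a,b}(\beta_a+\beta_b)|e_a^*Xe_b|^2>0,
\]
contrary to \eqref{isotropic}. In the same way, $\cA$ projects onto $\cR_-$.

Let $I_+$, $I_-$ and $I_0$ be the sets of indices at which $\beta_a$ is positive, negative and zero, and put $r=|I_+|+|I_-|\geq1$. Interchanging $\rho$ and $\wtil\rho$ if necessary, we may assume $|I_+|\geq r/2$. Then
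\begin{equation}\label{rd}
rd/4\leq|I_+|\,(|I_+|+|I_0|)\leq\dim\cR_+\leq\dim\cA\leq2m .
\end{equation}
The projection of $\cA'$ to each of $\cR_+$ and $\cR_-$ has a complement spanned by at most $t$ of the matrices $e_ae_b^*$. Call these matrices {\em marked}, and let $\cW$ be the sum of their ranges. For each $Z\in\cR_\pm$ there is now a matrix $A(Z)\in\cA'$ such that $A(Z)-Z$ is the sum of an element of $\cR_\mp$ and a combination of marked matrices.

By the $b$-th column of $\sum Z_{ab}e_ae_b^*$ we mean the vector $\sum_aZ_{ab}e_a$; these vectors span its range. Put $A_\pm=A(\sum_{b\in I_\pm}e_be_b^*)$. For $b\in I_\pm$, the $b$-th column of $A_\pm$ equals $e_b$ modulo $\cW$ and the vectors $e_a$ with $|\beta_a|>|\beta_b|$. Downward induction on $|\beta_b|$ gives
\begin{equation}\label{span}
e_b\in\cW+\ran A_++\ran A_-,\qquad b\in I_+\cup I_- .
\end{equation}
Let $B$ be one of $B_1,\ldots,B_t$. Its coefficients on $I_0\times I_0$ vanish. Hence $\rank B\leq2r$, and $\ran B$ lies in the span of the vectors in \eqref{span} and at most $r$ vectors from the span of $\{e_a:a\in I_0\}$. Since $|I_+|\geq r/2$, we can place the latter as the columns, indexed by $I_+$, of two matrices $Z_1,Z_2\in\cR_+$. The corresponding columns of $A(Z_1)$ and $A(Z_2)$ differ from them only by elements of $\cW$ and combinations of the $e_a$ with $a\in I_-$. Consequently,
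\[
\ran B\subset\cE:=\cW+\ran A_++\ran A_-+\ran A(Z_1)+\ran A(Z_2).
\]
The same argument for rows shows that the row space of $B$ lies in the sum of the row spaces of the marked matrices and of four matrices in $\cA'$.

Now impose on $\partial\in\Delta$ that $\partial e_a=0$ and $\partial(e_b^*)=0$ for every marked matrix $e_ae_b^*$. This takes at most $4mt$ conditions, shared by all choices of $B$. For each $B$, require also that $\partial$ annihilates the eight matrices from $\cA'$ chosen above. Their derivatives lie in $\cB$, so this takes at most $16m$ conditions. The space $\cE$ is then spanned by vectors that $\partial$ annihilates, so it is invariant under $\partial$, and $\ran\partial B\subset\cE$. Together with the statement for rows, this puts $\partial B$ in the span of the $d^2$ matrices $e_ae_b^*$.

Finally, $\partial B$ maps the kernel of $B$ into $\ran B$, since $Bv=0$ implies $(\partial B)v=-B\,\partial v$. By \eqref{rd}, this confines $\partial B$ to a space of dimension at most $2d\rank B\leq4rd\leq32m$. Thus $32m$ further conditions give $\partial B=0$. In total we have used at most $4mt+48mt$ conditions.
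\end{proof}

The second lemma will allow us to recover the variations of $F$ and $G$ from ten terminations.

\begin{lemma}\label{L:ten}
Let $N$ be an $m\times m$ matrix of rank $\nu\geq m/4$ over a subfield $\BF$ of $\BC$. Let $U_1,\ldots,U_{10}\in\BC^{m\times m}$ be such that each $I+NU_i$ is invertible, and such that their entries generate a field of transcendence degree greater than $10m^2-m$ over $\BF$. Then the matrices $Y$ for which $(I+NU_i)Y(I+U_iN)$ does not depend on $i$ form a space of dimension at most one.
\end{lemma}

\begin{proof}[\bf Proof]
Write $N=P\left[\begin{smallmatrix}I_\nu&0\\0&0\end{smallmatrix}\right]Q$ with $P$ and $Q$ invertible over $\BF$. Replacing $U_i$ by $QU_iP$ and $Y$ by $P^{-1}YQ^{-1}$, we may take $P=Q=I$. Then
\[
I+NU_i=\begin{bmatrix}a_i&b_i\\0&I\end{bmatrix},\qquad I+U_iN=\begin{bmatrix}a_i&0\\c_i&I\end{bmatrix},
\]
where $a_i-I$, $b_i$ and $c_i$ are blocks of $U_i$, and $a_i$ is invertible. Consider the following three events, in which $i$ runs from $2$ to $10$.
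\begin{itemize}
\item[(i)] The $9\nu\times m$ matrix with block rows $[\,a_i-a_1\ \ b_i-b_1\,]$ has rank below $m$.
\item[(ii)] The $m\times9\nu$ matrix with block columns $\left[\begin{smallmatrix}a_i-a_1\\c_i-c_1\end{smallmatrix}\right]$ has rank below $m$.
\item[(iii)] The nine matrices $a_i^{-1}a_1$ have a common invariant subspace of some dimension $d$ with $0<d<\nu$.
\end{itemize}
Each event is an algebraic condition over $\BQ$ on $(U_1,\ldots,U_{10})$. The first two have codimension $9\nu-m+1\geq m$. The third is empty for $\nu=1$. For $\nu\geq2$ a given subspace imposes $9d(\nu-d)$ conditions and the subspace has $d(\nu-d)$ parameters, so the codimension is at least $8(\nu-1)\geq m$. By the assumption on the transcendence degree, none of the events occurs.

Partition $Y$ accordingly. The off-diagonal blocks of the product are $a_iY_{12}+b_iY_{22}$ and $Y_{21}a_i+Y_{22}c_i$. As (i) and (ii) fail, $Y_{12}$, $Y_{21}$ and $Y_{22}$ vanish. The matrix $Z=a_1Y_{11}a_1$ then satisfies $a_ia_1^{-1}Z=Za_i^{-1}a_1$, so its kernel is invariant under each $a_i^{-1}a_1$. As (iii) fails, $Z$ is zero or invertible. A complex vector space of matrices with this property has dimension at most one.
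\end{proof}

\section{The rank of the difference}\label{S:rank}

The aim of this section is the following theorem, which is the core of the paper.

\begin{theorem}\label{T:rank}
There is an absolute constant $c_0$ with the following property. Let $T_1,\ldots,T_k$ in \eqref{generic} be generic, with $k\geq c_0m$. Let $F,G\in\PRO_m$ both have a pole of multiplicity $m$ at $0$. If $F+T_j$ and $G+T_j$ have the same zeros with the same multiplicities for $j=1,\ldots,k$, then the rank of $F-G$ over $\BK$ is less than $m/4$.
\end{theorem}

For the rest of the section we assume the hypotheses of the theorem and, aiming at a contradiction, that $\rank(F-G)\geq m/4$. Put
\[
R_j=(F+T_j)^{-1},\qquad \wtil R_j=(G+T_j)^{-1},\qquad H_j=R_j-\wtil R_j=R_j(G-F)\wtil R_j .
\]
The functions $R_j$ and $\wtil R_j$ have expansions \eqref{residues} with the same poles. We denote their residues by $\rho_\la$ and $\wtil\rho_\la$, suppressing the index $j$. Both functions vanish at $0$, so every pole is nonzero. By \eqref{det} there are constants $\gamma_j\neq0$ and a function $h\in\BK$, independent of $j$, with
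\begin{equation}\label{ratio}
\det(F+T_j)=\gamma_j\,h\,\det(G+T_j).
\end{equation}

For an integer $\tau\geq1$, let $\cP_\tau$ be the space of complex $m\times m$ matrix polynomials of degree less than $\tau$. We call a subspace $\cK\subset\cP_\tau$ {\em admissible for $j$} if
\begin{equation}\label{adm}
\tr\big(X(\la)(\rho_\la-\wtil\rho_\la)\big)=0,\qquad
\tr\big(Y(\la)(\rho_\la X(\la)\rho_\la-\wtil\rho_\la X(\la)\wtil\rho_\la)\big)=0
\end{equation}
for all $X,Y\in\cK$ and all poles $\la$ of $H_j$. The first identity says that $\tr(XH_j)$ is a polynomial. Let $a_j(\tau)$ be the least codimension of an admissible subspace of $\cP_\tau$. Subspaces of admissible spaces are admissible, so $a_j$ is nondecreasing. It is also bounded, because the polynomials that vanish at all poles of $H_j$ form an admissible space.

We begin with a lower bound at $\tau=1$. The contradiction will come from a descent that starts at large $\tau$.

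\begin{lemma}\label{L:base}
We have $a_j(1)\geq m/16$ for every $j$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\cK\subset\BC^{m\times m}$ be admissible, of codimension $a$. For $x\in\BC^m$, the vectors $y$ with $xy^*\in\cK$ and $yx^*\in\cK$ form a subspace $\cY_x$ of codimension at most $2a$. By \eqref{adm},
\[
(x^*\rho_\la x)(y^*\rho_\la y)=(x^*\wtil\rho_\la x)(y^*\wtil\rho_\la y),\qquad y\in\cY_x .
\]
Take $x_1,x_2$ in general position, and let $y\in\cY_{x_1}\cap\cY_{x_2}$. If $\rho_\la$ and $\wtil\rho_\la$ are linearly independent, then so are the two vectors $(x_i^*\rho_\la x_i,\,x_i^*\wtil\rho_\la x_i)$, and hence $y^*\rho_\la y=y^*\wtil\rho_\la y=0$. Otherwise $\wtil\rho_\la=s\rho_\la$ with $0<s\neq1$. Then $(1-s^2)(x_1^*\rho_\la x_1)(y^*\rho_\la y)=0$, which gives the same conclusion. Since the residues are positive semidefinite, $H_jy=0$. Thus $m/4\leq\rank H_j\leq4a$.
\end{proof}

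For $X=(X_1,\ldots,X_k)\in\cP_\tau^k$, let $\de_X$ be the derivation \eqref{delta} with
\[
\de_XC_j=\tfrac12(X_j+X_j^T),\qquad \de_XS_j=\tfrac z2(X_j-X_j^T).
\]
Then $\de_XT_j=zX_j$, and $\de_X$ raises the degree of a polynomial by at most $\tau$.

\begin{lemma}\label{L:freeze}
Assume $a_j(\tau)\leq m\tau$. After $O(m^2\tau)$ conditions have been imposed on $X\in\cP_\tau^k$, the functions $\de_XH_j$ lie in a $\BK$-subspace of $\BK^{m\times m}$ of dimension at most $2m$.
\end{lemma}

\begin{proof}[\bf Proof]
Intersect an admissible space of codimension $a_j(\tau)$ with its image under $Y(z)\mapsto Y(-\overline z)^*$. This yields an admissible space $\cK$ of codimension at most $2m\tau$ whose space of values $\cK(\la)$ is closed under adjoints for each $\la\in i\BR$. Let $\cB_\la$ be the annihilator of $\cK(\la)$. Evaluation at $\tau$ distinct points is a bijection on $\cP_\tau$. Hence there are fewer than $\tau$ points with $\dim\cB_\la>2m$; call them {\em exceptional}. In particular, the $\BK$-span of $\cK$ has codimension at most $2m$.

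For each pole $\la$ of $H_j$ we choose a subspace $\cA_\la\subset\cB_\la$ that contains $\rho_\la-\wtil\rho_\la$. If $\la$ is exceptional, we take the span of this matrix. Otherwise we take the space $\cA$ of Lemma \ref{L:local}, formed from $\rho_\la$, $\wtil\rho_\la$ and $\cK(\la)$. On $\cP_{2\tau}$ consider the functionals
\[
f_{\la,B}(Y)=\tr(Y(\la)B),\qquad B\in\cA_\la .
\]
They vanish on $\cK+z^\tau\cK$, so their span $\cU$ has dimension at most $4m\tau$. We claim that $O(m^2\tau)$ conditions on $X$ ensure
\begin{equation}\label{frozen}
f(\de_XY)=0\quad\text{for all }Y\in\cK
\end{equation}
for every $f\in\cU$. Applying $\de_X^\la$ to $\tr(Y(\la)B)=0$ and using \eqref{chain}, we get
\[
f_{\la,B}(\de_XY)+\de_X^\la(\la)\tr(Y'(\la)B)+\tr\big(Y(\la)\,\de_X^\la B\big)=0.
\]
So, when $\de_X^\la(\la)=0$, property \eqref{frozen} holds for $f_{\la,B}$ if and only if $\de_X^\la B\in\cB_\la$.

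We treat the poles one at a time. Suppose that \eqref{frozen} has been arranged on the span $\cU'$ of the functionals attached to the poles that precede $\la$. Put $\cA'=\{B\in\cA_\la:f_{\la,B}\in\cU'\}$, and let $t_\la$ be its codimension in $\cA_\la$. Then $\sum_\la t_\la=\dim\cU$. If $t_\la=0$, there is nothing to do. If $t_\la>0$, first impose $\de_X^\la(\la)=0$. At an exceptional pole, impose in addition the $m^2$ conditions $\de_X^\la(\rho_\la-\wtil\rho_\la)=0$. At any other pole, the equivalence above shows that $\de_X^\la$ maps $\cA'$ into $\cB_\la$. By Lemma \ref{L:local}, another $52mt_\la$ conditions make $\de_X^\la$ annihilate a basis of a complement of $\cA'$ in $\cA_\la$. In both cases \eqref{frozen} now holds for all $f_{\la,B}$. The total number of conditions is at most $53m\cdot4m\tau+(m^2+1)\tau$, which proves the claim.

For $B=\rho_\la-\wtil\rho_\la$, property \eqref{frozen} says that $\tr((\de_XY)H_j)$ has no pole at $\la$. Hence
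\[
\tr(Y\de_XH_j)=\de_X\tr(YH_j)-\tr((\de_XY)H_j)
\]
is a polynomial for each $Y\in\cK$. Since $H_j$ vanishes at $\infty$, the expansion of $\de_XH_j$ at $\infty$ contains no powers above $z^{\tau-1}$. With at most $2m^2\tau$ further conditions we remove all powers above $z^{-\tau}$. The polynomial then vanishes at $\infty$, so it is zero. Thus $\de_XH_j$ lies in the annihilator of the $\BK$-span of $\cK$.
\end{proof}

Define the $\BC$-linear map
\[
\sigma(X)=(\de_XF,\ \de_XG,\ \de_Xh),\qquad X\in\cP_\tau^k,
\]
which takes values in a vector space over $\BK$. Lemmas \ref{L:freeze} and \ref{L:ten} will confine $\sigma(X)$ to a $\BK$-subspace of dimension $O(m)$. We cannot expect to make $\sigma(X)$ vanish, since the degrees of $F$ and $G$ may be far larger than $\tau$. The next lemma serves as a substitute.

\begin{lemma}\label{L:kill}
Let $\cX\subset\cP_\tau^k$ be a subspace such that the $\BK$-span of $\sigma(\cX)$ has dimension at most $q$. For each $j$, let $\cL_j$ be a set of $\BK$-linear functionals $\ell$, each of which satisfies
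\[
\dim_\BC\{\ell(\sigma(X)):X\in\cP_\tau^k,\ X_j=0\}\leq b .
\]
Then there are a subspace $\cX'\subset\cX$ and a set $J_0$ of at most $q$ indices such that all these functionals vanish on $\sigma(\cX')$, and such that the spaces $\cK_j=\{X_j:X\in\cX'\}\subset\cP_\tau$ satisfy
\[
\sum_{j\notin J_0}\codim\cK_j\leq\codim\cX+qb .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Start with $\cX'=\cX$ and $J_0$ empty. As long as some $\ell\in\cL_j$ does not vanish on $\sigma(\cX')$, add $j$ to $J_0$, require $X_j=0$, and then require $\ell(\sigma(X))=0$. The last requirement takes at most $b$ conditions. Each step lowers the dimension of the $\BK$-span of $\sigma(\cX')$, so the process ends after at most $q$ steps. The final space $\cX'$ has codimension at most $\codim\cX+qb$ in $\bigoplus_{j\notin J_0}\cP_\tau$, and it is contained in $\bigoplus_{j\notin J_0}\cK_j$.
\end{proof}

We can now carry out one step of the descent.

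\begin{proposition}\label{P:descent}
Let $c_0$ be a sufficiently large absolute constant, and let $\tau\geq1$. If $a_j(\tau)\leq m\tau$ for at least $k/2$ indices $j$, then $a_j(\tau)\leq m\tau/20$ for at least $k/2$ indices $j$.
\end{proposition}

\begin{proof}[\bf Proof]
{\em Step 1: confining $\sigma$.} Choose a rational number $z_0>0$ such that $N=F(z_0)-G(z_0)$ has rank at least $m/4$. Let $\BF_0$ be the field generated by the entries of $F(z_0)$ and $G(z_0)$, and obtain $\BF_j$ from $\BF_{j-1}$ by adjoining the entries of $T_j(z_0)$. Write $m^2-d_j$ for the transcendence degree of $\BF_j$ over $\BF_{j-1}$. The $km^2$ entries of the matrices $T_j(z_0)$ are algebraically independent over $\BQ$, so $\sum_jd_j\leq2m^2$. Hence fewer than $k/4$ indices have $d_j>8m^2/k$.

If $c_0>80$, we can therefore choose a set $I$ of ten indices with $a_i(\tau)\leq m\tau$ for $i\in I$ and $\sum_{i\in I}d_i<m$. The entries of the matrices $U_i=\wtil R_i(z_0)$, $i\in I$, then generate a field of transcendence degree greater than $10m^2-m$ over $\BF_0$. Consider the $\BK$-linear map
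\[
\Phi(V,W)=(R_iVR_i-\wtil R_iW\wtil R_i)_{i\in I},\qquad V,W\in\BK^{m\times m}.
\]
At $z=z_0$, the equation $\Phi(V,W)=0$ reads $V=(I+NU_i)W(I+U_iN)$ for $i\in I$. By Lemma \ref{L:ten}, its solutions form a space of dimension at most one. The rank cannot rise under specialization, so the kernel of $\Phi$ over $\BK$ also has dimension at most one.

Impose $X_i=0$ and the conditions of Lemma \ref{L:freeze} for all $i\in I$. On the resulting space $\cX$ we have $\Phi(\de_XF,\de_XG)=-(\de_XH_i)_{i\in I}$. Thus $\codim\cX=O(m^2\tau)$, and the $\BK$-span of $\sigma(\cX)$ has dimension at most $q=20m+2$.

{\em Step 2: the first identity in \eqref{adm}.} Let $\cV_j$ be the space of all $Y\in\cP_\tau$ for which $\tr(YH_j)$ is a polynomial. Define
\[
\ell_j(V,W,g)=\tr(R_jV-\wtil R_jW)-g/h .
\]
The logarithmic derivative of \eqref{ratio} is
\begin{equation}\label{first}
\ell_j(\sigma(X))+z\tr(X_jH_j)=\de_X(\gamma_j)/\gamma_j ,
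\end{equation}
and the right hand side is a polynomial of degree at most $\tau$. So Lemma \ref{L:kill} applies to $\cX$ with $\cL_j=\{\ell_j\}$ and $b=\tau+1$. Since $H_j$ has no pole at $0$, equation \eqref{first} shows that $\ell_j(\sigma(X))=0$ implies $X_j\in\cV_j$. Hence, outside a set of at most $q$ indices, the codimensions of the spaces $\cV_j$ add up to $O(m^2\tau)$. It follows that the set
\[
J=\{j:\codim\cV_j\leq m\tau\}
\]
contains all but $O(m)$ of the indices.

{\em Step 3: the second identity in \eqref{adm}.} For $j\in J$ and $Y\in\cV_j$ define
\[
\ell_{j,Y}(V,W,g)=\tr\big(Y(R_jVR_j-\wtil R_jW\wtil R_j)\big).
\]
Applying $\de_X$ to the polynomial $\tr(YH_j)$ gives
\begin{equation}\label{second}
\ell_{j,Y}(\sigma(X))+z\tr\big(Y(R_jX_jR_j-\wtil R_jX_j\wtil R_j)\big)
=\tr((\de_XY)H_j)-\de_X\tr(YH_j).
\end{equation}
The right hand side lies in the space spanned by the functions $\tr(ZH_j)$, $Z\in\cP_{2\tau}$, and the polynomials of degree less than $2\tau$. For $Z\in\cV_j+z^\tau\cV_j$, the function $\tr(ZH_j)$ is itself such a polynomial. This space therefore has dimension at most $b=2m\tau+2\tau$.

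Apply Lemma \ref{L:kill} to $\cX$ once more, with this value of $b$. This time $\cL_j$ consists of $\ell_j$ and all $\ell_{j,Y}$ when $j\in J$, and is empty otherwise. Let $j\in J$. By \eqref{first}, the resulting space $\cK_j$ lies in $\cV_j$. For $X\in\cX'$ and $Y\in\cK_j$, the first term in \eqref{second} vanishes, while the right hand side has only simple poles. The coefficient of $(z-\la)^{-2}$ on the left is therefore zero. As $\la\neq0$, this is the second identity in \eqref{adm}. So $\cK_j$ is admissible for every $j\in J$.

Outside a set of at most $q$ indices, the codimensions of the spaces $\cK_j$ add up to at most $\codim\cX+qb=O(m^2\tau)$. Thus $a_j(\tau)\leq m\tau/20$ for all but $O(m)$ indices. The implied constant does not depend on $c_0$, so for large $c_0$ the number of exceptions is at most $k/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:rank}]
Call $\tau$ good if $a_j(\tau)\leq m\tau/20$ for at least $k/2$ indices. The functions $a_j$ are bounded, so every sufficiently large power of two is good. If $2\tau$ is good, then $a_j(\tau)\leq a_j(2\tau)\leq m\tau$ for at least $k/2$ indices, and $\tau$ is good by Proposition \ref{P:descent}. Hence $\tau=1$ is good. This contradicts Lemma \ref{L:base}.
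\end{proof}

\section{Terminations that determine $\PRO_m$}\label{S:main}

In this section we deduce the upper bound in \eqref{bounds}.

\begin{theorem}\label{T:main}
There is an absolute constant $c$ such that, for each $m\geq2$, the class $\PRO_m$ is determined by a family of at most $c\,m\log m$ terminations. These can be taken of width $w\leq m$ and of the form
\[
(E,\ zC+S+z^{-1}I_w),\qquad C>0,\quad S^T=-S.
\]
\end{theorem}

We need a small set of compressions, one of which turns any given nonzero difference into one of proportionally large rank. Such sets are known as rank condensers, cf.\ \cite{FG15}. The version below follows from the standard dimension count.

\begin{lemma}\label{L:condense}
Let $1\leq s\leq m/2$ be an integer, and put $p=\lceil64m/s\rceil$. There are $E_1,\ldots,E_p\in\BQ^{m\times2s}$ such that every $N\in\BC^{m\times m}$ with $s\leq\rank N<2s$ satisfies $\rank E_i^TNE_i>s/2$ for some $i$.
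\end{lemma}

\begin{proof}[\bf Proof]
Among the $a\times b$ matrices, those of rank at most $t$ have codimension $(a-t)(b-t)$. Fix $N$, and write $E=[\,E'\ E''\,]$ with $E',E''\in\BC^{m\times s}$. The matrices $E''$ with $\rank NE''\leq3s/4$ have codimension at least $s^2/16$. For any other $E''$, the matrices $E'$ with $\rank (E')^TNE''\leq s/2$ have codimension at least $s^2/8$. Hence the condition $\rank E^TNE\leq s/2$ has codimension at least $s^2/16$.

The tuples $(E_1,\ldots,E_p)$ that fail for a given $N$ thus have codimension at least $4ms$. The matrices $N$ in question form a set of dimension less than $4ms$. So the tuples that fail for some $N$ lie in a proper algebraic subset, and the complement of this subset contains rational points.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:main}]
Form the list that consists of $I_m$ and the matrices of Lemma \ref{L:condense} for all powers of two $s\leq m/2$, including $s=1$. For each $E$ in the list, say of width $w$, choose $\lceil c_0w\rceil$ generic functions $T_j\in\PRO_w$ and include the terminations $(E,T_j+z^{-1}I_w)$. The matrix $I_m$ contributes $O(m)$ terminations, and so does each value of $s$. The total is $O(m\log m)$.

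Suppose that $F\neq G$ have the same spectra under all these terminations. Choose $z_0>0$ with $N=F(z_0)-G(z_0)\neq0$, and let $s$ be the power of two with $s\leq\rank N<2s$. Our list contains a matrix $E$, of some width $w$, with $\rank E^TNE>w/4$. Indeed, $E=I_m$ will do if $s>m/2$, and otherwise Lemma \ref{L:condense} provides $E$. The functions
\[
E^TFE+z^{-1}I_w\qquad\text{and}\qquad E^TGE+z^{-1}I_w
\]
belong to $\PRO_w$ and satisfy the hypotheses of Theorem \ref{T:rank}. Their difference has rank greater than $w/4$, a contradiction.
\end{proof}

\begin{remark}
Algebraic independence is used only to handle all degrees at once. If the degrees of $F$ and $G$ are bounded, then the tuples $(C_j,S_j)$ for which the conclusion of Theorem \ref{T:rank} can fail form a semialgebraic set. This set has measure zero, so it is nowhere dense. For any prescribed bound on the degree, the terminations of Theorem \ref{T:main} can therefore be given rational entries, without any change in their number.
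\end{remark}

\section{Ladders and lower bounds}\label{S:ladder}

A {\em ladder function} of length $N\geq1$ is a function $F=F_0\in\PRO_m$ obtained from the recursion
\begin{equation}\label{ladder}
F_N=zM_N+D_N,\qquad F_i=zM_i+D_i+F_{i+1}^{-1},\quad 0\leq i<N,
\end{equation}
with real matrices $M_i>0$ and $D_i=-D_i^T$. Repeated use of \eqref{inv} shows that $F$ has a realization \eqref{real} with $n=Nm$, and that the square matrix $[\,\what B\ \ \what A\what B\ \cdots\ \what A^N\what B\,]$ is invertible. In the notation of \eqref{residues}, this means that the maps
\begin{equation}\label{interp}
x\mapsto(x(\la)\Psi_\la)_\la\qquad\text{and}\qquad y\mapsto(\Psi_\la^*y(\la))_\la
\end{equation}
are surjective on the row and column polynomials, respectively, of degree at most $N$. Because of this interpolation property, no descent is needed for ladders.

\begin{theorem}\label{T:ladder}
Let $T_1,\ldots,T_k$ in \eqref{generic} be generic, with $k\geq8m+9$. Then the terminations $(I_m,T_j)$ determine the class of all $m\times m$ ladder functions.
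\end{theorem}

\begin{proof}[\bf Proof]
Suppose that $F\neq G$ are ladder functions with the same spectra. Counting zeros, we see that they have the same length $N$. Consider all derivations \eqref{delta} with $\deg p_\theta\leq2N+2$. The polynomial part of $\de F$ has degree at most $2N+3$. At a pole of $F$ with residue $\rho$ of rank $\mu$, the function $\de F$ has a pole of order at most two. Its second order coefficient is a multiple of $\rho$, and its residue maps the kernel of $\rho$ into $\ran\rho$. This leaves $1+2m\mu-\mu^2\leq2m\mu$ parameters. Hence $\de F=\de G=0$ amounts to at most
\[
2\big(m^2(2N+4)+2m^2N\big)=8m^2(N+1)
\]
conditions. We show that, for each $j$, these conditions imply at least $(N+1)m-1$ independent conditions on $X=\de T_j$. Different indices $j$ involve different polynomials $p_\theta$, so it will follow that $k((N+1)m-1)\leq8m^2(N+1)$. This gives $k\leq8m+8$, a contradiction.

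Fix $j$, and define $R$, $\wtil R$ and $H=R-\wtil R\neq0$ as in Section \ref{S:rank}. If $\de F=\de G=0$, then $\de R=-RXR$ and $\de\wtil R=-\wtil RX\wtil R$. Comparing double poles at a zero $\la$ of multiplicity $\mu$, we obtain
\begin{equation}\label{pert}
\Psi_\la^*X(\la)\Psi_\la=\wtil\Psi_\la^*X(\la)\wtil\Psi_\la=-\de^\la(\la)I_\mu .
\end{equation}
We divide the zeros into three groups.

(a) Let $\la=0$. Here $\wtil\Psi_0$ can be taken real, and $X(0)$ is skew-symmetric. So \eqref{pert} gives $\mu(\mu-1)/2\geq\mu-1$ conditions on $X(0)$.

(b) Let $\la\neq0$, and assume that $\mu\geq2$ or that $\wtil\rho_\la$ is a multiple of $\rho_\la$. We claim that there are at least $\mu$ conditions on $X(\la)\wtil\Psi_\la$. For $\mu\geq2$, equation \eqref{pert} provides $\mu^2-1$. For $\mu=1$ and $\wtil\rho_\la\neq\rho_\la$, it gives $\wtil\Psi_\la^*X(\la)\wtil\Psi_\la=0$.

There remains the case $\rho_\la=\wtil\rho_\la=\psi\psi^*$. Let $(z-\la)^rQ$, with $r\geq0$ and $Q\neq0$, be the leading term of $H$ at $\la$, and put $v=X(\la)\psi$. By \eqref{pert}, the coefficients of $(z-\la)^{r-1}$ in $\de H=-HXR-\wtil RXH$ give
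\[
Qv\psi^*+\psi\psi^*X(\la)Q+r(\psi^*v)Q=0.
\]
If $Q$ is a multiple of $\psi\psi^*$, this says $\psi^*v=0$. Otherwise, since $Q$ is a scalar multiple of a Hermitian matrix, there is a row $\alpha$ with $\alpha\psi=0$ and $\alpha Q\neq0$. Then $(\alpha Qv)\psi^*+r(\psi^*v)\alpha Q=0$. This linear condition on $v$ is nontrivial, as it implies $(1+r)(\alpha Qv)(\psi^*v)=0$.

(c) Let $\la\neq0$ and $\mu=1$, with $\Psi_\la$ and $\wtil\Psi_\la$ linearly independent. The first equality in \eqref{pert} is one condition.

It remains to check that these conditions are independent. Among the possible $X$ are all constant skew-symmetric matrices and all $zX_0$ with $\deg X_0\leq2N+1$. The former show that the conditions in (a) are independent. The latter satisfy (a), and by \eqref{interp} they give arbitrary values to the matrices $X(\la)\wtil\Psi_\la$ in (b).

For $\la_0$ in group (c), choose a constant row $x_0$ with $x_0\wtil\Psi_{\la_0}=0$ and $x_0\Psi_{\la_0}\neq0$. By \eqref{interp}, there is a row polynomial $x=x_0+(z-\la_0)x_1$ of degree at most $N+1$ with $x(\la)\wtil\Psi_\la=0$ at all zeros $\la$. A general linear combination $x$ of these polynomials satisfies in addition $x(\la)\Psi_\la\neq0$ throughout group (c). The matrices $X=zyx$, with $y$ a column polynomial of degree at most $N$, satisfy (a) and (b). By \eqref{interp}, they give arbitrary values to the functionals in (c). Since the multiplicities add up to $(N+1)m$, we have at least $(N+1)m-1$ independent conditions.
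\end{proof}

Ladder functions also yield the lower bound in \eqref{bounds}. In particular, the order of growth in Theorem \ref{T:ladder} is optimal.

\begin{proposition}\label{P:lower}
A family of terminations that determines the $m\times m$ ladder functions has at least $2m$ members. Hence $\kappa(m)\geq2m$.
\end{proposition}

\begin{proof}[\bf Proof]
Let $(E_j,T_j)$, $j=1,\ldots,k$, be such a family, and let $d_j$ be the McMillan degree of $T_j$. The $(N+1)m^2$ parameters in \eqref{ladder} can be recovered from $F$, because $zM_i+D_i$ is the polynomial part of $F_i$. The function $E_j^TFE_j+T_j$ has McMillan degree at most $(N+1)m+d_j$. If it is invertible, its zeros lie symmetrically on $i\BR\cup\{\infty\}$. So its spectrum is described by at most $((N+1)m+d_j)/2$ real numbers and an element of a finite set.

The map from parameters to spectra is semialgebraic, by the Tarski--Seidenberg theorem, and injective semialgebraic maps preserve dimension \cite[Section 2.8]{BCR98}. Therefore
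\[
2(N+1)m^2\leq k(N+1)m+\sum_jd_j .
\]
Letting $N\to\infty$ gives $k\geq2m$.
\end{proof}

We end with an example which shows that wide terminations and gyrators cannot be avoided in Theorem \ref{T:main}.

\begin{example}\label{E:width}
Let $(E_j,T_j)$ be terminations whose widths satisfy $\sum_jw_j(w_j+1)<m(m+1)$. Then there is a real symmetric matrix $Q\neq0$, of norm less than one, with $E_j^TQE_j=0$ for all $j$. The functions
\[
F(z)=\frac{z}{z^2+1}\,I_m\qquad\text{and}\qquad G(z)=\frac{z}{z^2+1}\,(I_m+Q)
\]
belong to $\PRO_m$ and have the same spectra. Thus a determining family of terminations of width one has at least $m(m+1)/2$ members. Furthermore, if every $T_j$ is symmetric, then any $F\in\PRO_m$ has the same spectra as $F^T$. For $m\geq2$, no family of reciprocal terminations therefore determines $\PRO_m$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, Berlin, 1998.

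\bibitem{B46} G. Borg, Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe, {\em Acta Math.} {\bf 78} (1946), 1--96.

\bibitem{C04} V.M. Chabanov, Recovering the $M$-channel Sturm--Liouville operator from $M+1$ spectra, arXiv:math-ph/0403014.

\bibitem{CS11} T.-H. Chang and C.-T. Shieh, Uniqueness of the potential function for the vectorial Sturm--Liouville equation on a finite interval, {\em Bound. Value Probl.} {\bf 2011}, article 40.

\bibitem{C86} H. Clemens, Curves on generic hypersurfaces, {\em Ann. Sci. \'Ecole Norm. Sup.} {\bf 19} (1986), 629--636.

\bibitem{CEHV15} A. Conca, D. Edidin, M. Hering and C. Vinzant, An algebraic characterization of injectivity in phase retrieval, {\em Appl. Comput. Harmon. Anal.} {\bf 38} (2015), 346--356.

\bibitem{FG15} M.A. Forbes and V. Guruswami, Dimension expanders via rank condensers, in: {\em APPROX/RANDOM 2015}, LIPIcs {\bf 40}, 800--814.

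\bibitem{F24} R.M. Foster, A reactance theorem, {\em Bell System Tech. J.} {\bf 3} (1924), 259--267.

\bibitem{tHN20} S. ter Horst and A. Naud\'e, The convex invertible cone structure of positive real odd rational matrix functions, arXiv preprint, 2020.

\bibitem{L02} S. Lang, {\em Algebra}, revised third edition, Springer, New York, 2002.

\bibitem{MS21} T. Maci\c{a}\.zek and U. Smilansky, Can one hear a matrix? Recovering a real symmetric matrix from its spectral data, arXiv:2106.01819.

\bibitem{S01} C.-L. Shen, Some inverse spectral problems for vectorial Sturm--Liouville equations, {\em Inverse Problems} {\bf 17} (2001), 1253--1294.

\bibitem{V96} C. Voisin, On a conjecture of Clemens on rational curves on hypersurfaces, {\em J. Differential Geom.} {\bf 44} (1996), 200--213.

\end{thebibliography}

\end{document}
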